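# Sharp Error Bounds for the Block Generalized Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Generalized Conjugate Gradient Method of Concus and Golub [1] and Widlund [9], for real systems with positive definite symmetric part $M$, loses the best approximation property found by Eisenstat [2] when several right-hand sides are treated as a block. Given a bound $\Lambda$ on the preconditioned skew-symmetric part, we find the exact worst-case relative $M$-norm error, in exact arithmetic, at every step and for every block size greater than one. Eisenstat's bound remains valid at all odd steps, but at an even step *if and only if* it is at most $(1+\Lambda^2)^{-1/2}$. Two systems which separately reach a sufficiently small tolerance within two steps can require order $\Lambda$ steps when solved together, and no delay of higher order is possible.

## 1. Introduction

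Let $A=M-N$ be a real $n\times n$ matrix with $M$ symmetric positive definite and $N$ skew-symmetric. Put $K=M^{-1}N$. Given a subspace $W$ and an initial guess $x^{(0)}$, the *Galerkin approximation* to the solution of $Ax=b$ is the unique $y\in x^{(0)}+W$ such that

$$(z,A(y-x))=0\qquad\text{for all } z\in W. \tag{1.1}$$

The iterate $x^{(m)}$ of the Generalized Conjugate Gradient Method [1, 9] corresponds to the choice

$$W=S_m\equiv \mathrm{Span}\{v^{(0)},Kv^{(0)},\dots,K^{m-1}v^{(0)}\},$$

where $v^{(m)}=M^{-1}(b-Ax^{(m)})$. We call it the *single* iterate. Its error $e^{(m)}=x^{(m)}-x$ has the form

$$e^{(m)}=p_m(K)e^{(0)}, \tag{1.2}$$

where $p_m$ is *admissible for step $m$*: it is real, has degree at most $m$, has the parity of $m$, and satisfies $p_m(1)=1$ (see [9]). Eisenstat [2, Theorem 3.1] proved that

$$\|e^{(m)}\|_M\le\|q(K)e^{(0)}\|_M\qquad\text{for every } q \text{ admissible for step } m. \tag{1.3}$$

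It follows that $\|e^{(m+2)}\|_M\le\|e^{(m)}\|_M$ and, if $\|K\|_M\le\Lambda$, that

$$\|e^{(m)}\|_M\le\frac{2}{R^m+(-R)^{-m}}\,\|e^{(0)}\|_M,\qquad R=\Lambda^{-1}+\sqrt{\Lambda^{-2}+1}. \tag{1.4}$$

Now let $AX=B$ have $\ell$ right-hand sides, and let $W_m$ be the sum of their $\ell$ spaces $S_m$. The *block* iterates are the Galerkin approximations with $W=W_m$. As long as $\dim W_m=\ell m$, they can be computed by a short recurrence patterned on the block conjugate gradient method of O'Leary [8]:

> CHOOSE $X^{(0)}$.
>
> FOR $m=0,1,2,\dots$ DO
>
> &emsp;SOLVE $MV_m=B-AX^{(m)}$
>
> &emsp;IF $m=0$ THEN SET $D_m=V_m$
>
> &emsp;ELSE SET $D_m=V_m-D_{m-1}(D_{m-1}^tAD_{m-1})^{-1}D_{m-1}^tAV_m$
>
> &emsp;SET $X^{(m+1)}=X^{(m)}+D_m(D_m^tAD_m)^{-1}D_m^tMV_m$

We use only the definition (1.1), which needs no assumption on $\dim W_m$, and we assume exact arithmetic. Unless a subscript indicates otherwise, $b$ is the first column of $B$ and $\hat e^{(m)}$ is the error in its block iterate.

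For symmetric positive definite systems, further right-hand sides can only reduce the energy norm of the conjugate gradient error. Inequality (1.3) suggests that the same might be true here. In this paper we show that it is not, and determine how much of [2] survives. Section 2 gives the largest error that further right-hand sides can cause in any given problem. Section 3 shows that, for $\ell\ge2$, the best constant is still the one in (1.4), except when $m$ is even and $R^m-R^{-m}<2\Lambda$. In that case it is the larger number

$$\frac{R+R^{-1}}{R^m-R^{-m}+R-R^{-1}} .$$

It follows that the block method lags behind the single method by at most $\lceil0.89\sqrt{1+\Lambda^2}\,\rceil$ steps. Section 4 constructs examples with a lag of order $\Lambda$.

**Notation:** $(y,z)$ is the Euclidean inner product, $(y,z)_M=(My,z)$, and $\|\cdot\|_M$ is the associated norm. Orthogonality always refers to $(\cdot,\cdot)_M$, with $M$ the symmetric part of the matrix under discussion. In this inner product the adjoint of $K$ is $-K$. Hence $(z,q(K)z)_M=0$ for every odd real polynomial $q$ and real $z$, and $\|(I+K)z\|_M=\|(I-K)z\|_M$.

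If the columns of $Z$ are a basis of $W$, the error in the Galerkin approximation is $P_We^{(0)}$, where

$$P_W=I-Z(Z^tAZ)^{-1}Z^tA. \tag{1.5}$$

This matrix annihilates $W$ and depends continuously on the basis $Z$.

## 2. A Comparison with the Single Iterates

In this section, we compare the block error with two *consecutive* single errors. The upper bound holds for any enlargement of the Krylov subspace.

**Theorem 2.1:** Let $W\supseteq S_m$, $\hat e=P_We^{(0)}$, and $g=e^{(m)}+e^{(m+1)}$. Then $(\hat e,\,g-\hat e)_M=0$, whence

$$\|\hat e\|_M^2\le\|g\|_M^2=\|e^{(m)}\|_M^2+\|e^{(m+1)}\|_M^2 .$$

**Proof:**

The polynomial $p_m+p_{m+1}$ equals $0$ at $-1$ and $2$ at $1$. It is therefore $(1+\mu)\pi(\mu)$, with $\deg\pi\le m$ and $\pi(1)=1$. Put $f=\pi(K)e^{(0)}$. Since $1-\mu$ divides $\pi(\mu)-1$ and $(I-K)e^{(0)}=-v^{(0)}$,

$$g=(I+K)f,\qquad f\in e^{(0)}+S_m. \tag{2.1}$$

Thus $f-\hat e\in W$, and (1.1) gives

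$$0=(f-\hat e,(I-K)\hat e)_M=((I+K)f,\hat e)_M-\|\hat e\|_M^2=(g-\hat e,\hat e)_M .$$

Finally, $e^{(m)}$ and $e^{(m+1)}$ are orthogonal because $p_m(-\mu)p_{m+1}(\mu)$ is odd. □

This bound cannot be improved for *any* matrix and first right-hand side.

**Theorem 2.2:** Let $m\ge1$ and $x^{(m)}\ne x$. One can adjoin at most $\min\{m,\,n-m-1\}$ right-hand sides to $b$ in such a way that

$$\hat e^{(m)}=e^{(m)}+e^{(m+1)} .$$

**Proof:**

Let $f$ and $g$ be as in (2.1), and put

$$r=(I-K)g=-(v^{(m)}+v^{(m+1)}).$$

By (1.1), $r$ is orthogonal to $S_m$. It is not orthogonal to $S_{m+1}$, since $v^{(m)}\in S_{m+1}$ and $(r,v^{(m)})_M=-\|v^{(m)}\|_M^2\neq0$. Consequently $v^{(0)}$ is orthogonal to

$$T=\mathrm{Span}\{r,Kr,\dots,K^{m-1}r\}$$

but not to $K^mr$. Thus $K^mr\notin T$, so $r,Kr,\dots,K^mr$ are linearly independent. The space $U=T^\perp$ has dimension $n-m$ and contains $v^{(0)}$.

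We claim that

$$U+KU+\dots+K^{m-1}U=\{r\}^\perp. \tag{2.2}$$

A vector $y$ is orthogonal to the left-hand side if and only if $K^jy\in T$ for $0\le j<m$. Multiples of $r$ have this property. Any other $y\in T$ is $q(K)r$ with $q$ of degree $d$, where $1\le d<m$, and then $K^{m-d}y\notin T$. This proves (2.2).

Now $g-e^{(0)}=Kf+(f-e^{(0)})$ is orthogonal to $r$, because $(Kf,r)_M=(Kf,(I-K^2)f)_M=0$ and $f-e^{(0)}\in S_m$. By (2.2),

$$g-e^{(0)}=u_0+Ku_1+\dots+K^{m-1}u_{m-1},\qquad u_j\in U.$$

Extend $v^{(0)}$ to a basis of $\mathrm{Span}\{v^{(0)},u_0,\dots,u_{m-1}\}\subseteq U$. This takes at most $\min\{m,n-m-1\}$ vectors. For each such vector $u$, adjoin the right-hand side $Mu$ with initial guess zero. Then

$$g-e^{(0)}\in W_m\subseteq\{r\}^\perp ,$$

so $x+g$ lies in $x^{(0)}+W_m$ and satisfies (1.1). □

The space $W_m$ in this construction may have dimension less than $\ell m$. The next result shows that such a loss of rank is not the cause of the large error.

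**Lemma 2.3:** Let a problem with $\ell$ right-hand sides and $\|K\|_M\le\Lambda$ be given, and let $L\ge1$. There are larger problems with $\ell$ right-hand sides and the same bound $\Lambda$ such that, for all $m\le L$, $\dim W_m=\ell m$ and the norms of all single and block errors are arbitrarily close to the given ones.

**Proof:**

Let $K'$ be the direct sum of $\ell$ copies of a skew-symmetric tridiagonal matrix of order $L$, with nonzero subdiagonal entries and norm at most $\Lambda$. Replace $A$ by $A\oplus(I-K')$. Replace the $i$th initial vector $v_i^{(0)}$ by $(v_i^{(0)},\delta v_i')$, where $v_i'$ is the first unit vector of the $i$th copy.

Let $Z$ and $Z'$ have columns $K^jv_i^{(0)}$ and $K'^jv_i'$, respectively, for $j<m$ and $i\le\ell$. Then $Z'$ has full column rank. Choose a nonsingular matrix $[Y_1\ Y_2]$ such that the columns of $Y_2$ span the null space of $Z$. For $\delta\neq0$, the new block space has the basis

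$$\begin{bmatrix}ZY_1&0\\ \delta Z'Y_1&Z'Y_2\end{bmatrix}.$$

At $\delta=0$ this matrix is block diagonal and still has rank $\ell m$. The initial errors tend to $(e_i^{(0)},0)$ as $\delta\to0$, so by (1.5) the block errors tend to $(\hat e_i^{(m)},0)$. The same argument, applied to one right-hand side at a time, covers the single errors. □

## 3. Error Bounds

In this section, we use Theorems 2.1 and 2.2 to find the worst block error for a given $\Lambda>0$. Put

$$a=\log R,\qquad s=\sinh a=\Lambda^{-1},\qquad c=\cosh a,$$

$$\gamma_k(t)=\tfrac12\left[e^{kt}+(-1)^ke^{-kt}\right],\qquad \sigma_k(t)=\tfrac12\left[e^{kt}-(-1)^ke^{-kt}\right].$$

Both sequences of functions satisfy

$$X_{k+1}=2\sinh t\;X_k+X_{k-1}, \tag{3.1}$$

with starting values $1,\sinh t$ and $0,\cosh t$, respectively. We write $\gamma_k$ and $\sigma_k$ for the values at $t=a$, so that the constant in (1.4) is $1/\gamma_m$. Direct substitution gives

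$$\gamma_{k-1}+s\gamma_k=c\sigma_k,\qquad \sigma_{k-1}+s\sigma_k=c\gamma_k,\qquad \gamma_k^2-\sigma_k^2=(-1)^k. \tag{3.2}$$

Call a step $m\ge1$ *exceptional* if $m$ is even and $\sigma_m<\Lambda$. For even $m$ this is equivalent to $1/\gamma_m>(1+\Lambda^2)^{-1/2}$. Define

$$\Gamma_m=\begin{cases}c/(\sigma_m+s)&\text{if } m \text{ is exceptional},\\[2pt] 1/\gamma_m&\text{otherwise.}\end{cases}$$

**Theorem 3.1:** If $\|K\|_M\le\Lambda$, $m\ge1$, and $W\supseteq S_m$, then

$$\|P_We^{(0)}\|_M^2\le\|e^{(m)}\|_M^2+\|e^{(m+1)}\|_M^2\le\Gamma_m^2\,\|e^{(0)}\|_M^2 .$$

In particular, $\|\hat e^{(m)}\|_M\le\Gamma_m\|e^{(0)}\|_M$ for every block size.

**Proof:**

The first inequality is Theorem 2.1. For the second, substitute $\mu=\Lambda\sinh t$, so that $\mu=1$ corresponds to $t=a$. Given real $\alpha,\beta$ with

$$\alpha s\gamma_m+\beta c\sigma_m=1, \tag{3.3}$$

let

$$p(\mu)=\gamma_m(t)/\gamma_m,\qquad q(\mu)=\alpha\sinh t\;\gamma_m(t)+\beta\cosh t\;\sigma_m(t).$$

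By (3.1) and $\cosh^2t=1+\sinh^2t$, these are polynomials in $\mu$, admissible for steps $m$ and $m+1$, respectively.

The eigenvalues of $K$ correspond to purely imaginary $t$. For such $t$,

$$|\sinh t|^2+|\cosh t|^2=|\gamma_m(t)|^2+|\sigma_m(t)|^2=1,$$

and the Cauchy–Schwarz inequality gives

$$|p(\mu)|^2+|q(\mu)|^2\le(\gamma_m^{-2}+\alpha^2)|\gamma_m(t)|^2+\beta^2|\sigma_m(t)|^2\le\max\{\gamma_m^{-2}+\alpha^2,\ \beta^2\}.$$

Expand $e^{(0)}$ in orthonormal eigenvectors of $K$ and apply (1.3) to $p$ and $q$. It then suffices to make this maximum equal to $\Gamma_m^2$.

If $m$ is not exceptional, then $c\sigma_m\ge\gamma_m$. For odd $m$ this holds because $\sigma_m>\gamma_m$, and for even $m$ because $c^2\sigma_m^2-\gamma_m^2=s^2\sigma_m^2-1\ge0$. Take $\alpha=0$ and $\beta=1/(c\sigma_m)$.

If $m$ is exceptional, take

$$\alpha=\frac{1-s\sigma_m}{(\sigma_m+s)\gamma_m},\qquad\beta=\frac{c}{\sigma_m+s}.$$

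Then (3.3) holds since $c^2-s^2=1$. The identity

$$c^2\gamma_m^2=(1+s^2)(1+\sigma_m^2)=(\sigma_m+s)^2+(1-s\sigma_m)^2$$

shows that $\gamma_m^{-2}+\alpha^2=\beta^2=\Gamma_m^2$. □

Since $\alpha>0$ in the last case, $\Gamma_m>1/\gamma_m$ at every exceptional step.

**Theorem 3.2:** For every $\Lambda>0$, $m\ge1$, and $\ell\ge2$, there is a tridiagonal problem of order at most $m+2$, with $\ell$ right-hand sides and $\|K\|_M\le\Lambda$, for which

$$\|\hat e^{(m)}\|_M=\Gamma_m\|e^{(0)}\|_M\ne0 .$$

The constant $\Gamma_m$ is also best possible among problems of arbitrary order with $\dim W_m=\ell m$.

**Proof:**

For $\tau>0$, let $A$ have rows and columns numbered $0,\dots,m+1$, superdiagonal entries $1$, subdiagonal entries $-1$, and diagonal

$$M=s\,\mathrm{diag}(1,\underbrace{2,\dots,2}_{m-1},\,1+\tau,\,\tau^{-1}).$$

We also allow $\tau=0$, in which case everything with index $m+1$ is deleted. For complex $z$,

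$$|z^*Nz|\le2\sum_j|z_j||z_{j+1}|\le\sum_{j<m}\left(|z_j|^2+|z_{j+1}|^2\right)+\tau|z_m|^2+\tau^{-1}|z_{m+1}|^2=\Lambda\,z^*Mz ,$$

so $\|K\|_M\le\Lambda$.

Put $\theta=\tau c/s$ and $w=\sigma_m+\theta\gamma_m$. Take $x^{(0)}=0$ and $b=Ax$, where

$$x_{m-k}=\gamma_k+\theta\sigma_k\quad(0\le k\le m),\qquad x_{m+1}=\tau/s.$$

The components $b_1,\dots,b_{m-1}$ vanish by (3.1). Also

$$b_m=\tau/s-(s+\theta c)+s(1+\tau)=0,\qquad b_{m+1}=-1+1=0,$$

while $b_0=x_1+sx_0=cw$ by (3.2). Therefore

$$\|e^{(0)}\|_M^2=(x,b)=cw(\gamma_m+\theta\sigma_m),$$

and the vectors in $S_m$ vanish outside positions $0,\dots,m-1$.

Let $\psi=(\gamma_0,\dots,\gamma_m,0)^t$. By (3.1) and $\gamma_1=s\gamma_0$, the vector $A^t\psi$ vanishes in positions $0,\dots,m-1$. Hence, by (3.2),

$$\|\psi\|_M^2=(\psi,A^t\psi)=\gamma_m\left[\gamma_{m-1}+s(1+\tau)\gamma_m\right]=\gamma_m(c\sigma_m+s\tau\gamma_m).$$

Moreover, with $f$ and $g$ as in (2.1),

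$$(\psi,(I-K)f)_M=(A^t\psi,f)=(A^t\psi,e^{(0)})=-cw .$$

Since $\|g\|_M=\|(I-K)f\|_M$, the Cauchy–Schwarz inequality yields

$$\frac{\|g\|_M^2}{\|e^{(0)}\|_M^2}\ge\frac{cw}{\gamma_m(\gamma_m+\theta\sigma_m)(c\sigma_m+s\tau\gamma_m)}. \tag{3.4}$$

If $m$ is not exceptional, take $\tau=0$. The right-hand side of (3.4) is then $\gamma_m^{-2}$.

If $m$ is exceptional, choose $\tau>0$ so that $\theta=(\Lambda-\sigma_m)/\gamma_m$. Then

$$w=\Lambda,\qquad\gamma_m(\gamma_m+\theta\sigma_m)=\Lambda(\sigma_m+s),\qquad c\sigma_m+s\tau\gamma_m=(\sigma_m+s)/c,$$

and the right-hand side of (3.4) is $c^2/(\sigma_m+s)^2$.

In both cases Theorem 3.1 forces $\|g\|_M=\Gamma_m\|e^{(0)}\|_M$. In particular $x^{(m)}\neq x$. As $n\le m+2$, Theorem 2.2 gives $\hat e^{(m)}=g$ with at most one further right-hand side. Fill the remaining columns with zeros. The last assertion follows from Lemma 2.3. □

Thus (1.4) holds for the block method precisely at the steps which are not exceptional. For large $\Lambda$, it fails at the even steps up to about $\Lambda\log2\Lambda$. For fixed even $m$,

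$$\Gamma_m\sim\Lambda/(m+1)\qquad(\Lambda\to\infty),$$

whereas the constant in (1.4) is less than one. The even errors need not decrease either: $\Gamma_2=\Lambda c/(2c+1)>1$ when $\Lambda\ge3$.

The proof of Theorem 2.1 refines the usual argument for Galerkin methods, which Widlund [9] applied to the single iterates. That argument is valid for any $W\supseteq S_m$, and bounds the error by $\sqrt{1+\Lambda^2}$ times the distance from $x$ to $x^{(0)}+S_m$. With the optimal polynomials of Freund and Ruscheweyh [4], it gives the constant $\Lambda R^{1-m}$. This exceeds $\Gamma_m$ by a factor tending to $(1+\sqrt{1+\Lambda^2})/2$ as $m\to\infty$. Freund [3] treats related weighted approximation problems, and the case $\tau=0$ above is an analogue of the extremal example of Meinardus [7] for conjugate gradients.

For one right-hand side, Güdücü, Liesen, Mehrmann, and Szyld [5] survey the known error bounds, and Higgins, Reed, and Szyld [6] give a sharp comparison of the residuals with the minimal ones. We know of no earlier sharp error bound for the block method.

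Theorem 3.1 can also be applied from an intermediate step. This shows that Corollary 3.3 of [2] carries over unchanged, and it limits the delay that further right-hand sides can cause.

**Corollary 3.3:** If $\|K\|_M\le\Lambda$, $k\ge0$, and $m\ge1$, then

$$\|\hat e^{(k+m)}\|_M\le\Gamma_m\min\{\|y-x\|_M\mid y\in x^{(0)}+W_k\}.$$

In particular, $\|\hat e^{(k+1)}\|_M\le\Lambda\|\hat e^{(k)}\|_M$, and

$$\|\hat e^{(k+m)}\|_M\le\|e^{(k)}\|_M\qquad\text{for all } m\ge0.89\sqrt{1+\Lambda^2}.$$

**Proof:**

If $y\in x^{(0)}+W_k$, then $M^{-1}(b-Ay)\in W_{k+1}$. The $m$th Krylov subspace generated by this vector therefore lies in $W_{k+m}$. Since $y+W_{k+m}=x^{(0)}+W_{k+m}$, Theorem 3.1 applies with $y$ as the initial guess. This proves the first inequality, and the second follows from $\Gamma_1=\Lambda$.

For the third, note that $\Gamma_m\le1/\sinh ma$. This is clear unless $m$ is exceptional, and then it follows from $(c-1)\sigma_m\le s^2\sigma_m<s$. Finally, $a\ge\tanh a=(1+\Lambda^2)^{-1/2}$ and $\sinh0.89>1$. □

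## 4. Step Counts

The examples so far make the error large at one prescribed step, which need not delay convergence. In this section, we keep it large at *every* step of a long run. The idea is to make the block method solve two copies of one problem, with one copy a step ahead of the other, so that one of them is always at an unfavorable step.

**Theorem 4.1:** Let $d^{(0)},d^{(1)},\dots$ be the single errors for any problem with $K$ nonsingular, $\|K\|_M\le\Lambda$, and $\|d^{(0)}\|_M=1$. There is a matrix of order $2n+3$ with the same bound $\Lambda$ and, for each $\delta>0$, a pair of right-hand sides with the following properties.

(a) The two initial errors have norm greater than one and tend to an orthonormal pair as $\delta\to0$.

(b) For all $j\ge0$, the single errors satisfy

$$\|e_1^{(j+2)}\|_M\le\sqrt2\,\delta\|d^{(j)}\|_M,\qquad\|e_2^{(j+1)}\|_M\le\delta\|d^{(j)}\|_M .$$

(c) As $\delta\to0$, $\|\hat e_1^{(1)}\|_M$ has a positive limit and, for all $j\ge0$,

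$$\delta^{-2}\|\hat e_1^{(j+2)}\|_M^2\to\|d^{(j)}\|_M^2+\|d^{(j+1)}\|_M^2 .$$

**Proof:**

Write $d=d^{(0)}$, and let $p_j$ and $S_j$ refer to the given problem. Choose $\omega\in(0,\Lambda]$ such that $i\omega$ is not an eigenvalue of $K$, and put

$$\Omega=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad\chi(\mu)=\frac{\mu^2+\omega^2}{1+\omega^2}.$$

Take $\tilde A=(I-\omega\Omega)\oplus1\oplus A\oplus A$, so that $\tilde K=\omega\Omega\oplus0\oplus K\oplus K$. With $z$ a unit vector in $\mathbb R^2$, prescribe the initial errors

$$e_1^{(0)}=(z,\ 0,\ \delta\chi(K)^{-1}d,\ \delta\chi(K)^{-1}d),\qquad e_2^{(0)}=(0,\ 1,\ 0,\ \delta K^{-1}d).$$

Then (a) holds, and

$$\chi(\tilde K)e_1^{(0)}=\delta(0,0,d,d),\qquad\tilde Ke_2^{(0)}=\delta(0,0,0,d). \tag{4.1}$$

Applying (1.3) with $\chi(\mu)p_j(\mu)$ and with $\mu p_j(\mu)$ gives (b).

Let $v_i=-(I-\tilde K)e_i^{(0)}$. Dividing polynomials by $\chi$ and using (4.1), we see that the first Krylov subspace at step $j+2$ is spanned by $v_1$, $\tilde Kv_1$, and the vectors $(0,0,u,u)$ with $u\in S_j$. Similarly, the second is spanned by $v_2$ and the vectors $(0,0,0,u)$ with $u\in S_{j+1}$. Since $S_j\subseteq S_{j+1}$,

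$$W_{j+2}=\mathrm{Span}\{v_1,\tilde Kv_1,v_2\}+(0\oplus0\oplus S_j\oplus S_{j+1}).$$

As $\delta\to0$, the vectors $v_1,\tilde Kv_1,v_2$ tend to a basis for the first three coordinates. A basis of $W_{j+2}$ therefore tends to a basis of $\mathbb R^3\oplus S_j\oplus S_{j+1}$, on which the Galerkin equations decouple.

Because $\chi(1)=1$, the difference $e_1^{(0)}-\chi(\tilde K)e_1^{(0)}$ lies in $W_2$. Hence, by (1.5) and (4.1),

$$\delta^{-1}\hat e_1^{(j+2)}=P_{W_{j+2}}(0,0,d,d)\to(0,0,d^{(j)},d^{(j+1)}).$$

The equations on $W_1=\mathrm{Span}\{v_1,v_2\}$ also decouple in the limit, and give $\hat e_1^{(1)}\to(\omega\Omega z,0,0,0)$. This proves (c). □

By (b) and (c), two right-hand sides suffice to approach the bound of Theorem 2.1 to within a factor $\sqrt2$ in norm at arbitrarily many consecutive steps. To express the effect in terms of step counts, say that an iterate *meets the tolerance* $\varepsilon$ if its error norm is at most $\varepsilon$ times the initial one.

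**Corollary 4.2:** Let $\Lambda\ge2$. Suppose that either $\ell=2$ and $\varepsilon>0$ is sufficiently small (depending on $\Lambda$), or $\ell=3$ and $0<\varepsilon<1$. Then there is a problem with $\ell$ right-hand sides and $\|K\|_M\le\Lambda$ such that:

(a) for each right-hand side, the single method meets the tolerance $\varepsilon$ within two steps;

(b) for every $m\le0.65\Lambda-2$, $\dim W_m=\ell m$ and the block iterate for the first right-hand side does not meet the tolerance.

**Proof:**

Let $J$ be the largest odd integer not exceeding $0.65\Lambda$. Since $a\le\Lambda^{-1}$,

$$\gamma_J=\sinh Ja\le\sinh0.65<1/\sqrt2 .$$

Take the matrix $A$ and first right-hand side from Theorem 3.2 with $m=J$ and $\tau=0$. Let $d^{(j)}$ be the single errors, scaled so that $d=d^{(0)}$ has norm one. The sums $\|d^{(j)}\|_M^2+\|d^{(j+1)}\|_M^2$ do not increase with $j$, so

$$\|d^{(j)}\|_M^2+\|d^{(j+1)}\|_M^2\ge\gamma_J^{-2}>2\qquad(0\le j\le J). \tag{4.2}$$

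We shall obtain the required error inequalities in strict form for all $m\le J$. Lemma 2.3 then supplies the condition on $\dim W_m$.

Suppose that $\ell=2$. The matrix $N$ is skew-symmetric and tridiagonal, of even order $J+1$, with nonzero subdiagonal entries. Thus $K$ is nonsingular. Apply Theorem 4.1 with $\delta=\varepsilon/\sqrt2$. By its parts (a) and (b), the two single methods have relative errors less than $\varepsilon$ at steps 2 and 1, respectively. By its part (c) and (4.2), the relative block error exceeds $\varepsilon$ at steps $0,\dots,J+2$ once $\varepsilon$ is small enough.

Suppose that $\ell=3$. Choose $\delta$ with $\sqrt2\,\gamma_J\varepsilon<\delta<\varepsilon$, and choose $z\in\mathbb R^2$ with $(z,z)=1-\delta^2$. Put

$$A_*=(I-\Lambda\Omega)\oplus A,\qquad K_*=\Lambda\Omega\oplus K,\qquad h=(z,\delta d).$$

Let $h^{(m)}$ and $S_m^*$ be the single errors and Krylov subspaces for $A_*$ with initial error $h$. By (1.2), the second component of $h^{(m)}$ is $\delta q(K)d$ for some admissible $q$. Hence $\|h^{(m)}\|_M\ge\delta\|d^{(m)}\|_M$ by (1.3).

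Now take the matrix $A_*\oplus A_*$ with the three initial errors

$$(h,h),\qquad(0,h),\qquad(0,K_*h).$$

For $m\ge1$ we have $W_m=S_m^*\oplus S_{m+1}^*$, so the first block error is $(h^{(m)},h^{(m+1)})$. By (4.2), its relative size is at least $\delta/(\sqrt2\,\gamma_J)>\varepsilon$ for $1\le m\le J$. At $m=0$ its relative size is $1>\varepsilon$.

For the single iterates, use (1.3) with $q(\mu)=(\mu^2+\Lambda^2)/(1+\Lambda^2)$. This polynomial annihilates $\Lambda\Omega$, and $\|q(K)\|_M\le1$. The relative errors at step 2 are therefore at most $\delta$ for the first two right-hand sides, and at most

$$\frac{\delta\|Kd\|_M}{\sqrt{\Lambda^2(1-\delta^2)+\delta^2\|Kd\|_M^2}}\le\delta$$

for the third. Since $\delta<\varepsilon$, this proves (a). □

By Corollaries 3.3 and 4.2, the largest possible delay in first meeting a tolerance lies between $0.65\Lambda-O(1)$ and $0.89\Lambda+O(1)$ steps. We have not determined the exact constant.
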